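# Depth Can (Slowly) Undo Graph Convolution: Exact Generalisation Error of Non-Linear GNNs under Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) averages node features before it applies any non-linearity. When the communities of the graph disagree with the classes to be predicted, this buries an essential observation about each node, namely its own feature. Exact results on the cost of such misalignment concern linear networks. In this paper we determine the cost for deep ReLU networks trained by empirical risk minimisation. We work in the planted model of Esser, Vankadara and Ghoshdastidar, with average degree $\log n\ll\Delta\le n^{o(1)}$. At every even depth $K$, the test error converges to the Bayes error of an observer who knows the community of a node and sees its feature in additional Gaussian noise. The noise variance follows an explicit scalar recursion. Any diverging width up to $n^{1/5}$ attains this error if the weight norm may be much larger than $\sqrt\Delta$, and no choice of weights improves on it. Below that scale the network is only as accurate as the community label, and odd depths remain so up to a polynomially larger scale. As consequences, the excess over the Bayes error is of order $1/K$, the graph helps exactly above an alignment of order $K^{-1/2}$, and one residual layer matches infinitely many plain layers.

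## 1 Introduction

Graph neural networks (GNNs) combine two sources of information, a graph and node features, and in practice the two rarely describe the same partition of the nodes. It is therefore natural to ask when the graph helps, how much is lost when it does not, and whether depth or residual connections repair the loss. Bounds on the generalisation gap cannot settle these questions, because a network may have a small gap and a large error. One needs the test error itself.

**Learning-theoretic analysis and alignment.** Esser et al. (2021) bound the transductive Rademacher complexity of GCNs (Kipf and Welling, 2017). They introduce a planted model in which the graph and the features have different latent classes, and use their bound to study alignment, depth and residual connections. Ayday et al. (2025) compute an exact generalisation error under misalignment for linear GNNs, in a spectral model of the data. The survey of Ayday et al. (2026) identifies precise error rates for trained non-linear GNNs as a main gap in the theory.

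**Exact analysis under aligned models.** In the contextual stochastic block model, a single label generates both the graph and the features. Shi et al. (2024) and Duranthon and Zdeborová (2025) analyse linear GCNs in this model by methods of statistical physics. Baranwal et al. (2023) and Baranwal (2026) study message-passing classifiers at bounded degree. In these works, depth collects evidence about the community. In our setting the community is known after one layer, and the difficulty is to recover what that layer averaged away.

**Depth and the node's own feature.** Repeated convolution is usually associated with oversmoothing (Oono and Suzuki, 2020), although large weights can prevent it (Epping et al., 2024). Lampert and Scholtes (2023) observe that a feature returns to its node along closed walks. They analyse this backflow for two layers and report an even–odd effect in experiments. We determine how much information the backflow can carry.

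**Message passing for linear systems.** The first convolution poses a sparse linear inverse problem. For noisy sparse linear systems, belief propagation is asymptotically equivalent to a scalar Gaussian channel (Montanari and Tse, 2006; Guo and Wang, 2008; Rangan, 2010). Our recursion is the noiseless case of theirs. The algorithm we implement is approximate message passing (AMP; Donoho et al., 2009; Bayati and Montanari, 2011), and lower bounds through estimation on trees appear in Celentano et al. (2020). These results do not describe a GCN. AMP reuses the measurements and earlier iterates at each step, whereas a GCN replaces the state of every node by a neighbourhood average. Moreover, a GCN has noiseless measurements whose factor graph contains short cycles, because of the self-loops.

**Contributions and paper structure.** To our knowledge, this is the first exact test error for deep non-linear GCNs under misalignment.

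1) In Section 2 we set up the model and show that a classical counting argument controls the generalisation gap for arbitrary weights.

2) In Section 3 we determine the limiting test error and the weight norm needed to attain it. The lower bound covers every function of the first-layer aggregates in the receptive field. The upper bound shows that a plain GCN of constant width can store its state in its neighbours, and hence run AMP.

3) In Section 4 we derive the value of depth, the alignment at which the graph starts to help, and the value of a residual connection.

Section 5 states what remains open. The proofs are in the appendix.

## 2 Statistical Framework for Transductive Learning under Misalignment

### 2.1 Planted Model and Hypothesis Class

**Data.** Node $i\in[n]$ has a community $y_i$ and a class $z_i$. The pairs $(y_i,z_i)\in\{\pm1\}^2$ are i.i.d., with uniform marginals and *alignment* $\mathbb E[y_iz_i]=\gamma\in(0,1)$. Thus the quantity $\Gamma=|y^\top z|$ of Esser et al. (2021) satisfies $\Gamma/n\to\gamma$.

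The features are $\mathbf x_i=z_i\boldsymbol\mu+\sigma\boldsymbol\epsilon_i\in\mathbb R^d$, with independent standard Gaussian noise and $\sigma>0$. We write $\mu=\|\boldsymbol\mu\|_2>0$, and $x_i=\boldsymbol\mu^\top\mathbf x_i/\mu$ for the informative coordinate. The matrix $X$ has rows $(\mathbf x_i,1)$.

Given the labels and features, edges are independent, with
$$\mathbb P(A_{ij}=1)=\frac\Delta n(1+\theta y_iy_j),\qquad i\ne j,\quad \theta\in(0,1).$$
The diffusion operator is
$$S_{ij}=\frac{c_ic_j}{\Delta}(A+\mathbb I)_{ij},\qquad c_i=\Big(\frac{\Delta}{1+\deg i}\Big)^{\nu}.$$
The choice $\nu=\frac12$ is degree normalisation. The choice $\nu=0$ is the self-loop operator, rescaled by $1/\Delta$. All results hold for both.

**Networks.** The class $\mathcal H^{K,w,\omega}$ consists of the predictors
$$H_0=X,\qquad H_k=\mathrm{ReLU}(SH_{k-1}W_k+\mathbf 1b_k^\top),\qquad h=H_Ku+b\mathbf 1 .$$
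The hidden widths are at most $w$, every column of $W_k$ has $\ell_1$-norm at most $\omega$, and $\|u\|_1\le1$. Biases are free. Compared with Esser et al. (2021), we draw the labels at random, append a constant feature and include a linear read-out.

**Learning.** The classes $z_i$ are revealed on a uniformly random set of $m$ nodes. Let $\widehat{\mathcal L}_m$, $\mathcal L_u$ and $\mathcal L_n$ be the averages of $\mathbf 1\{z_ih_i\le0\}$ over the labelled, the unlabelled and all nodes. A superscript $1$ indicates the margin loss $\mathbf 1\{z_ih_i<1\}$. The trained network $\hat h$ is any minimiser of $\widehat{\mathcal L}^1_m$ over $\mathcal H^{K,w,\omega}$.

Throughout, $K,d,\boldsymbol\mu,\sigma,\gamma,\theta$ are fixed, $n\to\infty$, and
$$\log n\ll\Delta\le n^{o(1)},\qquad 1\ll w\le n^{1/5},\qquad 1\ll\omega\le\infty,\qquad w^2\log n\ll m\le n/2. \tag{1}$$
Here $a\ll b$ means $a/b\to0$.

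### 2.2 Generalisation Gap using the Growth Function

Let $T$ be a Galton–Watson tree with root $o$ and Poisson$(\Delta)$ offspring. The root community is uniform, and each child keeps the community of its parent with probability $(1+\theta)/2$. Classes and features are generated from the communities as above. For given network parameters, let $\mathcal L_T(h)$ be the expected loss at the root.

**Proposition 1 (Uniform convergence).** *Under (1), for both losses,*
$$\sup_{h}\Big(|\widehat{\mathcal L}_m(h)-\mathcal L_T(h)|+|\mathcal L_u(h)-\mathcal L_T(h)|+|\mathcal L_n(h)-\mathcal L_T(h)|\Big)\to0$$
*in probability, where the supremum is over all parameters of $\mathcal H^{K,w,\infty}$.*

It therefore remains to find the best error in the class.

## 3 Exact Generalisation Error under the Planted Model

### 3.1 Scalar Model and Main Result

Let $(y,z,x)$ be distributed as one node, and let $g\sim\mathcal N(0,1)$ be independent of it. Consider an observer who sees $(y,\,x+\sqrt\tau g)$. The minimal squared error of this observer for $x$ is
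$$\mathrm{mmse}(\tau)=\mathbb E\,\mathrm{Var}(x\mid y,\,x+\sqrt\tau g).$$
Put $\lambda=\operatorname{artanh}\gamma$ and $s=\mu/\sqrt{\sigma^2+\tau}$. The Bayes rule for $z$ is the sign of $\lambda y+\mu(x+\sqrt\tau g)/(\sigma^2+\tau)$, and its error is
$$\mathcal E(\tau)=\frac{1+\gamma}2\,\Phi\Big(-s-\frac\lambda s\Big)+\frac{1-\gamma}2\,\Phi\Big(-s+\frac\lambda s\Big), \tag{2}$$
where $\Phi$ is the standard normal distribution function. At $\tau=\infty$ only the community is seen, and $\mathcal E(\infty)=(1-\gamma)/2$. Define
$$\tau_1=\infty,\qquad \tau_2=\sigma^2+\mu^2(1-\gamma^2\theta^2),\qquad \tau_{K+2}=\mathrm{mmse}(\tau_K). \tag{3}$$

**Theorem 1 (Exact generalisation error of deep GCNs).** *Assume (1).*

*(a) For every depth $K$, and without any constraint on the weights,*
$$\inf_{h\in\mathcal H^{K,w,\infty}}\mathcal L_u(h)\ge\mathcal E(\tau_K)-o_P(1).$$

*(b) If $K$ is even and $\omega\gg\sqrt\Delta$, then $\mathcal L_u(\hat h)\to\mathcal E(\tau_K)$ in probability.*

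*(c) If $\omega^K\ll\Delta^{\lceil K/2\rceil}$, then $\mathcal L_u(\hat h)\to(1-\gamma)/2$ in probability.*

The infimum in (a) is taken after the data are drawn. It therefore applies to every training procedure, even one that knows the test labels. In (b) the width may grow arbitrarily slowly, so any $m\gg\log n$ labels suffice at a suitable width.

**Role of the weight norm.** At even depth, (b) and (c) give a transition at $\omega\asymp\sqrt\Delta$. This shows the reach of norm-based bounds. A bound proportional to $\omega^K/\sqrt m$ needs at least order $\Delta^K$ labels whenever the trained network improves on the community label. Theorem 1 needs far fewer.

**Role of parity.** At odd depth, (c) holds for all $\omega\ll\Delta^{1/2+1/(2K)}$. For instance, take $\omega=\sqrt\Delta\log\Delta$. The limiting errors at depths $1,2,3,4,\dots$ are then
$$\tfrac{1-\gamma}2,\quad\mathcal E(\tau_2),\quad\tfrac{1-\gamma}2,\quad\mathcal E(\tau_4),\quad\dots$$
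This happens even though $S$ has self-loops.

### 3.2 Lower Bound and Matching Construction

To see where (3) comes from, suppose that the features are centred and independent of the graph. Then $(A^2x)_i/\Delta$ contains $x_i$ with coefficient close to one, through the walks that return to $i$. The other terms form a Gaussian noise of variance $\mathrm{Var}(x)$. With two more layers, the features that cause this noise can themselves be estimated and subtracted, which leaves their mean squared error. The next result shows that nothing better is possible.

**Proposition 2 (Information left by the first convolution).** *For every $K$,*
$$\liminf_{n\to\infty}\ \inf_h\mathcal L_T(h)\ge\mathcal E(\tau_K),$$
*where the infimum is over depth-$K$ networks of all widths and weights.*

The subtraction requires a node to remember earlier quantities, and the architecture has no path for them. We create one from the degrees, which every node can approximately recompute at every layer. Split the nodes into many small groups according to degree, and let each group transmit on its own channel. The signal on each channel is then sparse, and a sparse signal comes back almost intact on its support after two convolutions.

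**Proposition 3 (Deconvolution without skip connections).** *Let $K$ be even and $\varepsilon>0$. There is a constant $B$ such that, with probability at least $1-\varepsilon-o(1)$, some $h\in\mathcal H^{K,B,B\sqrt\Delta}$ satisfies*
$$\mathcal L^1_n(h)\le\mathcal E(\tau_K)+\varepsilon .$$

## 4 Influence of Depth, Alignment and Residual Connections

There are two natural benchmarks. Without the graph, the optimal error is $\Phi(-s_0)$, where $s_0=\mu/\sigma$. With all the data, no learner has expected error below $\mathcal E(0)$, since $z_i$ is independent of the remaining data given $(y_i,x_i)$.

Let $\varphi=\Phi'$, and let $J$ be the Fisher information of the density $\frac{1+\gamma}2\mathcal N(\mu,\sigma^2)+\frac{1-\gamma}2\mathcal N(-\mu,\sigma^2)$. Limits in $K$ are taken after the limit in $n$.

**Corollary 1 (Depth, alignment and residual connections).**

*(a) Along even depths, $\mathcal E(\tau_K)$ decreases strictly, and*
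$$\lim_{K\to\infty}K\big(\mathcal E(\tau_K)-\mathcal E(0)\big)=\frac{s_0\sqrt{1-\gamma^2}\;\varphi(s_0)\,e^{-\lambda^2/(2s_0^2)}}{\sigma^2J}.$$

*(b) For each even $K$ there is a unique $\gamma_K\in(0,1)$ such that $\mathcal E(\tau_K)<\Phi(-s_0)$ if and only if $\gamma>\gamma_K$. Moreover, $\gamma_K=\Theta(K^{-1/2})$.*

*(c) Fix $\alpha\in(0,1)$. A single residual layer $\mathrm{ReLU}\big((1-\alpha)(SXW+\mathbf 1b^\top)+\alpha X\big)$, with bounded $W$ and an affine read-out, attains error $\mathcal E(0)+o_P(1)$.*

**Influence of depth.** For optimally trained networks with large enough weights, each further pair of layers reverses part of the first smoothing. The reversal is slow, since excess error $\varepsilon$ requires depth $\Theta(1/\varepsilon)$. The residual layer studied by Esser et al. (2021) removes the excess at once.

**Influence of the graph information.** By comparing complexity bounds, Esser et al. (2021) find a benefit from the graph once $\Gamma$ is of order $\sqrt n$. For the test error, the threshold is $\Gamma\approx\gamma_Kn$, and the loss below it can be large. For $s_0=2$ and $\gamma=\theta=\frac12$, formula (2) gives errors of $25\%$ at depth one and about $15.8\%$ at depth two. The error is about $2.3\%$ without the graph and $1.9\%$ with a residual layer.

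## 5 Conclusion

Under misalignment, an optimally trained GCN of even depth solves the inverse problem created by its own first layer, and the recursion (3) gives its test error. Classical uniform convergence suffices to connect this description to training.

Several cases are not settled here. For odd $K\ge3$ with $\omega^K$ of order $\Delta^{(K+1)/2}$ or more, and for even $K$ with $\omega\asymp\sqrt\Delta$, we prove the lower bound but do not identify the limit. The proofs use local tree structure and do not cover dense graphs. Finally, the upper bound concerns empirical risk minimisers, and we do not know whether gradient descent finds them.

## References

- Ayday, N., Sabanayagam, M., Ghoshdastidar, D. (2025). Exact generalisation error exposes benchmarks skew graph neural networks success (or failure). arXiv:2509.10337.
- Ayday, N., Sabanayagam, M., Ghoshdastidar, D. (2026). Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452.
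- Baranwal, A. (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- Baranwal, A., Fountoulakis, K., Jagannath, A. (2023). Optimality of message-passing architectures for sparse graphs. *NeurIPS*.
- Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bayati, M., Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Candès, E., Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.
- Celentano, M., Montanari, A., Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
- Donoho, D., Maleki, A., Montanari, A. (2009). Message-passing algorithms for compressed sensing. *PNAS*.
- Duranthon, O., Zdeborová, L. (2025). Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.
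- Epping, B., René, A., Helias, M., Schaub, M. (2024). Graph neural networks do not always oversmooth. arXiv:2406.02269.
- Esser, P., Vankadara, L., Ghoshdastidar, D. (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*.
- Guo, D., Wang, C.-C. (2008). Multiuser detection of sparsely spread CDMA. *IEEE J. Sel. Areas Commun.*
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*.
- Kipf, T., Welling, M. (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.
- Lampert, M., Scholtes, I. (2023). The self-loop paradox: investigating the impact of self-loops on graph neural networks. arXiv:2312.01721.
- Lei, J., Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*
- Montanari, A., Tse, D. (2006). Analysis of belief propagation for non-linear problems: the example of CDMA. *IEEE Information Theory Workshop*.
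- Mossel, E., Neeman, J., Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*.
- Oono, K., Suzuki, T. (2020). Graph neural networks exponentially lose expressive power for node classification. *ICLR*.
- Rangan, S. (2010). Estimation with random linear mixing, belief propagation and compressed sensing. arXiv:1001.2228.
- Shi, C., Pan, L., Hu, H., Dokmanić, I. (2024). Homophily modulates double descent generalization in graph convolution networks. *PNAS*.
- Topping, J., Di Giovanni, F., Chamberlain, B., Dong, X., Bronstein, M. (2022). Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*.

# Appendix

Appendix A collects notation and standard facts. Appendices B, C and D prove Propositions 1, 2 and 3. Appendices E and F prove Theorem 1 and Corollary 1.

## A Notation and Properties of the Random Graph

The letter $C$ denotes constants that do not depend on $n$. We write $\odot$ for the entrywise product and $\mathrm{clip}$ for projection onto $[-1,1]$. Let $\langle f\rangle=\frac1n\sum_if_i$ and $\|f\|_n^2=\langle|f|^2\rangle$. We write $f\simeq f'$ if $\|f-f'\|_n\to0$ in probability. Put
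$$\bar A=\frac\Delta n(\mathbf 1\mathbf 1^\top+\theta yy^\top),\qquad G=\frac{A-\bar A}{\sqrt\Delta}.$$

With probability $1-o(1)$,
$$\max_i\Big|\frac{\deg i}\Delta-1\Big|+\|Sy-\theta y\|_\infty+\|Sx-\gamma\mu\theta y\|_\infty=o(1),\qquad \|G\|_2+\|x\|_n\le C. \tag{4}$$
The first part follows from Bernstein's inequality and a union bound, since $\Delta\gg\log n$. The bound on $G$ follows from Lei and Rinaldo (2015, Theorem 5.2): if edges are independent with probabilities at most $D/n$, and $D\ge\log n$, then $\|A-\mathbb EA\|_2\le C\sqrt D$ with probability $1-o(1)$.

A *local statistic* $f_i$ is a function of the ball of fixed radius around $i$, including its labels and features. We require it to be bounded by a fixed polynomial in $\Delta$, the size of the ball and the largest $|x_j|$ in the ball. The next lemma is the usual tree coupling (cf. Mossel et al., 2015).

**Lemma 1 (Tree approximation).** *The balls of fixed radius around $N\le n^{0.45}$ independent uniform nodes can be coupled with those of $N$ independent copies of $T$, with failure probability at most $Nn^{-1/2+o(1)}$. Every local statistic satisfies $\langle f\rangle=\mathbb E_Tf_o+O_P(n^{-1/5})$.*

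*Proof.* Except with superpolynomially small probability, the communities have sizes $n/2+O(\sqrt n\log n)$ and all explored degrees are at most $2\Delta$. Breadth-first exploration then exposes $Nn^{o(1)}$ nodes.

At each step, the number of new neighbours in either community is binomial with $n/2+O(n^{1/2+o(1)})$ trials. Its law is within total variation $n^{-1/2+o(1)}$ of Poisson$(\Delta(1\pm\theta)/2)$. The root communities are equally close to uniform. A repeated root, or a further edge between exposed nodes, has probability at most $N^2n^{-1+o(1)}$. Summing these errors proves the first claim.

For the second claim, set $f$ to zero on balls that contain a degree above $2\Delta$ or a feature with $|x_j|>\log n$. With high probability this changes nothing on the graph, and it changes $\mathbb E_Tf_o$ by $O(1/n)$. Now $|f|\le n^{o(1)}$, so the case $N=2$ gives $\mathbb E(\langle f\rangle-\mathbb E_Tf_o)^2\le n^{-1/2+o(1)}$. $\square$

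Uniformly in $i$, we have $(G\mathbf 1)_i=(\deg i-\Delta)/\sqrt\Delta+o_P(1)$. By Lemma 1, the empirical law of $G\mathbf 1$ therefore tends to $\mathcal N(0,1)$, and its empirical fourth moment is $O_P(1)$.

## B Proof of Proposition 1 — Uniform Convergence

The network has $p=O(w^2)$ parameters. We count loss patterns layer by layer, as in Bartlett et al. (2019). Warren's bound states that $M$ polynomials of degree at most $D$ in $p$ variables have at most $(CMD)^p$ sign patterns.

Fix a graph with at most $n$ nodes, with its features and classes. Once the signs of all pre-activations below layer $k$ are fixed, the at most $nw$ pre-activations of layer $k$ are polynomials of degree at most $k$ in the parameters. The same holds for the outputs, with degree $K+1$. Hence either loss has at most $\exp(Cw^2\log n)$ patterns on the nodes.

Hoeffding's inequality, which also holds for sampling without replacement, and a union bound show that $\widehat{\mathcal L}_m$ and $\mathcal L_u$ are uniformly close to $\mathcal L_n$. So is the average loss at $N=\lfloor n^{0.45}\rfloor$ independent uniform nodes, because $N\gg w^2\log n$.

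The output at a node is determined by its ball of radius $K+1$. By Lemma 1, with high probability the last average equals, for all parameters at once, an average over $N$ independent trees. These truncated trees have at most $n$ nodes in total with high probability. Symmetrisation and Massart's lemma bound the expected uniform deviation of their average from $\mathcal L_T$ by $C\sqrt{w^2\log n/N}+o(1)$, which tends to zero. $\square$

## C Proof of Proposition 2 — Information Left by the First Convolution

### C.1 Reduction to an estimation problem

The shape of $T$ is independent of its labels and features. With probability $1-o(1)$, every node of depth at most $K$ has $(1+o(1))\Delta$ children. We condition on an arbitrary sequence of such shapes, so all estimates below are uniform over shapes and nodes. We also condition on the feature components orthogonal to $\boldsymbol\mu$, which are independent of everything else.

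Write $|j|$ for the depth of $j$, $j^-$ for its parent and $T_j$ for its subtree. Put
$$\xi_j=c_jx_j,\qquad U_a=\xi_a+\sum_{j\sim a}\xi_j .$$
Here $c_j=1+o(1)$ is now deterministic. The output $h_o$ is a function of $(U_a)_{|a|<K}$.

Call $k=K-|j|$ the *height* of $j$. For $k\ge1$, let the observation $O_j$ consist of

- $y_j$ and $U_j^\circ=U_j-\xi_{j^-}$, where $\xi_{o^-}=0$;
- the pairs $(y_a,U_a)$ for all strict descendants $a$ of $j$ with $|a|<K$.

For $k=0$, let $O_j$ be empty. Thus $O_j$ depends only on $T_j$, and $h_o$ is a function of $O_o$. The proposition is the case $j=o$, with the classification loss, of the following claim.

**Claim.** *Let $j$ have height $k\ge1$. For every bounded non-negative loss, the Bayes risk for $(z_j,x_j)$ given $O_j$ is at least the Bayes risk for $(z,x)$ given $(y,x+\sqrt{\tau_k}g)$, minus $o(1)$.*

We prove the claim by induction on $k$, together with the inequality
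$$\mathbb E\,\mathrm{Var}(\xi_j\mid O_j,y_{j^-})\ge\tau_{k+2}-o(1). \tag{5}$$
For $k=0$, (5) holds because $\mathrm{Var}(x_j\mid y_{j^-})=\tau_2$. For $k\ge1$, it follows from the claim at height $k$. Indeed, $y_{j^-}$ adds nothing to $y_j$, and we may use the squared loss truncated at a level that then tends to infinity. By sign symmetry, (5) also holds conditionally on either value of $y_{j^-}$.

### C.2 A Gaussian component that cannot be observed

The measurements are noiseless. The smoothness that we need comes from their kernel.

**Lemma 2.** *There is a constant $\varsigma>0$ such that $\xi_j=\xi'_j+2\varsigma g_j$, where $g_j\sim\mathcal N(0,1)$ is jointly independent of $\xi_j'$, $O_j$, all labels and the features outside $T_j$. For disjoint subtrees, these decompositions use independent noise.*

*Proof.* Define a vector $v$ on $T_j$, down to depth $K$. Set $v_j=1$ and $v_{j^-}=0$, and for each child $b$ of a node $a$ put
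$$v_b=-\frac{v_a+v_{a^-}}{\#\{\text{children of }a\}} .$$
Adding a multiple of $v$ to $\xi$ leaves $O_j$ unchanged. By induction, $|v_b|\le C\Delta^{-\lceil r/2\rceil}$ at distance $r$ from $j$. There are $O(\Delta^r)$ such nodes, so $\|v\|_2\le C$.

Let $\tilde v_b=v_b/(\sigma c_b)$. Consider the component of the standard Gaussian feature noise along $\tilde v/\|\tilde v\|_2$. It is independent of the orthogonal components, and it does not affect $O_j$. It enters $\xi_j$ with coefficient $1/\|\tilde v\|_2$, which is bounded below. Splitting it into two independent Gaussians, on an enlarged probability space, gives a common coefficient $2\varsigma$. $\square$

### C.3 The induction step

We condition on $y_j$. Below, $a$ ranges over the children of $j$, and $b$ over the children of $a$.

**Step 1: the self-loop is negligible.** By Lemma 2,
$$U_j^\circ=\xi_j+\sum_a\xi_a'+2\varsigma\sum_ag_a .$$
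The rest of $O_j$ is a function of $y_j$, $\xi_j$ and $(O_a)_a$. The last sum has variance of order $\Delta$ and is independent of $\big(z_j,x_j,(\xi_a',O_a)_a\big)$. Hence replacing $U_j^\circ$ by $\sum_a\xi_a$ changes the joint law of $(z_j,x_j,O_j)$ by $O(\Delta^{-1/2})$ in total variation.

We make this replacement. For $k=1$, the observation is now independent of $(z_j,x_j)$ given $y_j$, which proves the claim.

**Step 2: independent measurements.** Let $k\ge2$. We reveal in addition $\mathcal F_a=(y_a,\xi_a,(O_b)_b)$ for every $a$, which can only lower the Bayes risk. The remaining observations $U_a$ are then equivalent to
$$\frac{\xi_j}{\sqrt\Delta}+N_a,\qquad N_a=\frac1{\sqrt\Delta}\sum_b\big(\xi_b-\mathbb E[\xi_b\mid\mathcal F_a]\big).$$
The pairs $(\mathcal F_a,N_a)$ are independent of one another and of $(z_j,x_j)$.

Given $\mathcal F_a$, the summands of $N_a$ are independent, and
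$$\mathrm{Var}(N_a\mid\mathcal F_a)=\frac1\Delta\sum_b\mathrm{Var}(\xi_b\mid O_b,y_a).$$
Given $y_a$, the terms on the right are independent with bounded second moments. The conditional variance is therefore $t_a+o_P(1)$ for a deterministic $t_a$. By (5) at height $k-2$, we have $\tau_k-o(1)\le t_a\le C$. The fourth moments of the $\xi_b$ are bounded, so Lyapunov's theorem shows that the conditional law of $N_a$ approaches $\mathcal N(0,t_a)$ weakly, in probability.

**Step 3: Fisher information.** Applying Lemma 2 to the nodes $b$ and splitting once more, write $N_a=N_a'+\varsigma g_a'$, with $g_a'$ standard normal and independent of $(N_a',\mathcal F_a)$. Let $p_a>0$ be the density of $N_a$ given $\mathcal F_a$. Its score is
$$\zeta_a=-\frac{p_a'(N_a)}{p_a(N_a)}=\frac1\varsigma\,\mathbb E[g'_a\mid N_a,\mathcal F_a].$$
Hence $\mathbb E\zeta_a=0$ and $\mathbb E[\zeta_a^4\mid\mathcal F_a]\le3/\varsigma^4$.

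Since $p_a$ is a convolution with a fixed Gaussian, its first two derivatives are uniformly bounded. Weak convergence thus implies locally uniform convergence of $p_a$ and $p_a'$. By Cauchy–Schwarz,
$$\int_{|t|>M}\frac{(p_a')^2}{p_a}\le C\,\mathbb P(|N_a|>M\mid\mathcal F_a)^{1/2}.$$
It follows that $\mathbb E\zeta_a^2=1/t_a+o(1)$. Passing to a subsequence, we may assume
$$\frac1\Delta\sum_a\mathbb E\zeta_a^2\to J_*\in(0,1/\tau_k].$$

**Step 4: the Gaussian limit.** We follow Le Cam's argument for locally asymptotically normal experiments. Let $L(x)$ be the likelihood ratio of $x_j=x$ against $x_j=0$, and take probabilities under the latter. With $\delta=c_jx/\sqrt\Delta$, the factor of $L(x)$ that belongs to $a$ is
$$\frac{p_a(N_a-\delta)}{p_a(N_a)}=\mathbb E\Big[e^{\delta g'_a/\varsigma-\delta^2/(2\varsigma^2)}\Bigm|N_a,\mathcal F_a\Big]=1+\delta\zeta_a+\rho_a .$$
Here $\mathbb E\rho_a=0$ and $\mathbb E\rho_a^2=O(\Delta^{-2})$. We expand the logarithm, using independence and the fourth moment bound. For each $x$,
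$$\log L(x)=x\Lambda-\tfrac12x^2J_*+o_P(1),\qquad \Lambda=\frac1{\sqrt\Delta}\sum_a\zeta_a\Rightarrow\mathcal N(0,J_*).$$

Let $\tilde L(x)=\exp(x\Lambda-x^2J_*/2)$, and let $\pi$ be the law of $(z_j,x_j)$ given $y_j$. The variable $L(x)$ has mean one and converges in law to a variable of mean one, so it is uniformly integrable. Also $\tilde L(x)\le e^{\Lambda^2/(2J_*)}$. Therefore
$$\mathbb E\big[|L(x)-\tilde L(x)|\,\mathbf 1\{|\Lambda|\le M\}\big]\to0$$
for each $M$ and $x$, with a bound that is uniform in $x$. Integrating over $\pi$ gives $\|L-\tilde L\|_{L^1(\pi)}\to0$ in probability.

For a bounded loss $\ell\ge0$, the Bayes risk is $\mathbb E\Psi(L)$, where
$$\Psi(L)=\inf_\alpha\int\ell(\alpha,z,x)L(x)\,d\pi .$$
The functional $\Psi$ is Lipschitz on $L^1(\pi)$, and $\Psi(\tilde L)$ is a continuous function of $\Lambda$. By Fatou's lemma, the lower limit of the risk is at least $\mathbb E\Psi(\tilde L)$ evaluated with $\Lambda\sim\mathcal N(0,J_*)$. This is the Bayes risk for observing $x$ in Gaussian noise of variance $1/J_*$. Since $1/J_*\ge\tau_k$, the claim follows. $\square$

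## D Proof of Proposition 3 — Deconvolution without Skip Connections

### D.1 Ideal networks

An *ideal network* is a recursion
$$P^0=(\mathbf 1,x),\qquad P^k_i=F_k\big(y_i,(GP^{k-1})_i\big),$$
where the $F_k$ are bounded, Lipschitz, vector-valued and independent of $n$. It has no skip connections.

**Lemma 3 (Realisation by ReLU layers).** *For every ideal network, $k\ge1$ and $\varepsilon>0$, there is a constant $B$ with the following property. With probability $1-o(1)$, some $k$-layer GCN of width at most $B$ and weight norm at most $B\sqrt\Delta$ represents $\mathbf 1$, $y$ and a matrix $\hat P^k$ with $\|\hat P^k-P^k\|_n\le\varepsilon$. Here a vector is represented if it is a linear combination of the columns of $H_k$ with coefficients bounded by $B$.*

*Proof.* The parameters may depend on the data. We work on the event (4) and use induction on $k$, starting from $\hat P^0=P^0$. Since $F_k$ is Lipschitz and $\|G\|_2\le C$, it suffices to approximate $F_k(y,G\hat P^{k-1})$ for a sufficiently accurate $\hat P^{k-1}$.

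The constant $\mathbf 1$ is produced by a bias, and $\mathrm{clip}$ is a difference of two ReLUs minus a constant. Let $q=x$ if $k=1$, and $q=y$ otherwise. By (4), $y=\mathrm{clip}(C\,Sq)$ exactly, for a large constant $C$.

*Centring.* For $\|f\|_n\le C$, put $\bar f=\Delta^{-1}\bar A(c\odot f)$. This vector is bounded and takes a single value $\bar f_\chi$ on each community $\chi\in\{\pm1\}$. We have
$$\sqrt\Delta\,(Sf-\bar f)=c\odot(G+\Delta^{-1/2}\mathbb I)(c\odot f)+\sqrt\Delta\,(c-\mathbf 1)\odot\bar f\simeq Gf-\nu\,\bar f\odot G\mathbf 1 .$$
For $f=\mathbf 1$, the right side is $\simeq(1-\nu)G\mathbf 1$. Hence on community $\chi$, up to $o_P(1)$ in $\|\cdot\|_n$, the vector $Gf$ equals
$$Z^\chi(f)=\sqrt\Delta\,(Sf-\bar f_\chi)+\frac{\nu\bar f_\chi}{1-\nu}\sqrt\Delta\,(S\mathbf 1-\bar{\mathbf 1}_\chi).$$
If $f$ is a column of $\hat P^{k-1}$, this is an affine function of $SH_{k-1}$ with coefficients $O(\sqrt\Delta)$. On the other community, it equals a constant plus a vector of bounded $\|\cdot\|_n$-norm.

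*Approximation.* Hornik (1991, Theorem 5) shows that no non-zero finite signed measure annihilates all ridge functions of a bounded non-constant activation. Apply the Hahn–Banach theorem in the space of continuous $F$ for which $F(t)/(1+|t|)$ vanishes at infinity. It follows that each coordinate of $F_k(\chi,t)$ can be approximated, within $\varepsilon'(1+|t|)$ for all $t$, by a finite linear combination of units $\mathrm{clip}(a^\top t+\beta)$. Substituting $Z^\chi$ for $t$ gives error at most $C\varepsilon'+o_P(1)$ on community $\chi$.

*Switching off.* It remains to remove these units on community $-\chi$. Add $\pm\eta\sqrt\Delta\,(Sq-\bar q_\chi)$ to the argument of each unit, with a small constant $\eta>0$. On community $\chi$, this changes the unit by $O(\eta)$ in $\|\cdot\|_n$.

The gap $|\bar q_+-\bar q_-|$ is bounded below. We can therefore choose the sign so that, on community $-\chi$, the constant part of the argument has modulus at least $\eta\sqrt\Delta/C$. By Chebyshev's inequality, the unit then takes a single value in $\{\pm1\}$ on all but $o(n)$ nodes of that community. Subtract this value times $(\mathbf 1-\chi y)/2$.

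Finally, add the constructions for the two communities, and choose first $\varepsilon'$ and then $\eta$ small. $\square$

Let $\mathcal C_k$ be the set of sequences of random vectors $V\in\mathbb R^n$ with the following property. For every $\varepsilon>0$, some column $f$ of the $k$-th layer of some ideal network satisfies $\limsup_n\mathbb P(\|V-f\|_n>\varepsilon)\le\varepsilon$. Running ideal networks in parallel, and using $\|G\|_2\le C$, gives two rules for $k\ge1$.

- **(R1)** $\mathcal C_k$ is closed under $\simeq$, and under entrywise Lipschitz functions of $y$ and finitely many of its members.
- **(R2)** If $V\in\mathcal C_{k-1}$, then $\psi(GV)\in\mathcal C_k$ for every bounded Lipschitz $\psi$. If also $GV\simeq V'$ with $\langle V'^4\rangle=O_P(1)$, then $GV\in\mathcal C_k$, by truncation.

In particular, $G\mathbf 1\in\mathcal C_k$ for every $k\ge1$.

### D.2 Storing a state in the neighbours

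The next lemma is a non-linear form of the restricted isometry property (Candès and Tao, 2005). It holds for all sparse vectors at once, so it applies to vectors that depend on the graph.

**Lemma 4 (Sparse signals return).** *Let $\delta>0$ be a sufficiently small constant, and let $\psi$ be the projection onto $[-\delta^{1/4},\delta^{1/4}]$. With probability $1-o(1)$, for all $I\subset[n]$ with $|I|\le\delta n$ and all $f\in[-1,1]^n$ supported on $I$,*
$$\sum_{i\in I}\big|(G\psi(Gf))_i-f_i\big|\le C\delta^{9/8}n .$$
*The constant $C$ does not depend on $\delta$.*

*Proof.* Since $G$ is symmetric, it suffices to bound
$$\sum_{a}(Gf')_a\,\psi\big((Gf)_a\big)-f'^\top f \tag{6}$$
for all $f,f'\in[-1,1]^n$ supported on $I$. On the event $\|G\|_2\le C$, the rows $a\in I$ contribute at most
$$\delta^{1/4}\sqrt{\delta n}\,\|Gf'\|_2\le C\delta^{5/4}n .$$
On the same event, rounding the entries of $f$ and $f'$ towards zero to multiples of $\delta$ changes (6) by at most $C\delta^2n$. There are at most $\exp(C\delta\log(1/\delta)n)$ rounded triples $(I,f,f')$.

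Fix one triple, and condition on communities with $\langle y\rangle=o(1)$. The pairs $(Y_a,Y_a')=((Gf)_a,(Gf')_a)$ for $a\notin I$ are independent, because they involve disjoint sets of edges. Each coordinate is a sum of independent centred terms bounded by $\Delta^{-1/2}\le\sqrt\delta$, with total variance at most $2\delta$. By Bernstein's inequality, its subexponential norm is at most $C\sqrt\delta$.

For $j\in I$ we have $\sum_{a\notin I}\mathrm{Var}(G_{aj})=1+O(\delta)$. Therefore
$$\sum_{a\notin I}\mathbb E[Y_a'Y_a]=f'^\top f+O(\delta^2n).$$
Since $|\psi(t)-t|\le\delta^{-1/4}t^2$, replacing $Y_a$ by $\psi(Y_a)$ changes this sum by $O(\delta^{5/4}n)$.

The variables $Y'_a\psi(Y_a)$ have subexponential norm at most $C\delta^{3/4}$. Their sum thus deviates from its mean by more than $\delta^{9/8}n$ with probability at most $2\exp(-\delta^{3/4}n/C)$. For small $\delta$, a union bound over the rounded triples completes the proof. $\square$

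**Lemma 5 (Memory).** *For every $k\ge1$, $\mathcal C_k\subset\mathcal C_{k+2}$.*

*Proof.* By approximation and scaling, it suffices to treat $f\in\mathcal C_k$ with $\|f\|_\infty\le1$. Fix a large integer $Q$. For $r=0,\dots,Q$, define
$$\pi_r(t)=\cos\Big(\frac\pi2\big(Q\Phi(t)-r\big)\Big)\,\mathbf 1\{|Q\Phi(t)-r|\le1\}.$$
These functions are Lipschitz, and $\sum_r\pi_r^2=1$. The empirical law of $G\mathbf 1$ tends to $\mathcal N(0,1)$. So with high probability the support $I_r$ of $\pi_r(G\mathbf 1)$ has size at most $\delta n$, where $\delta=3/Q$.

Put $f_r=\pi_r(G\mathbf 1)\odot f$. Then $f_r\in\mathcal C_k$ and $f=\sum_r\pi_r(G\mathbf 1)\odot f_r$. By (R1) and (R2), the vector
$$\tilde f=\mathrm{clip}\Big(\sum_r\pi_r(G\mathbf 1)\odot\mathrm{clip}\big(G\psi(Gf_r)\big)\Big)$$
belongs to $\mathcal C_{k+2}$. Clipping does not increase the distance to a point of $[-1,1]$. Applying Lemma 4 on each $I_r$ gives, with high probability,
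$$\|\tilde f-f\|_n^2\le\frac2n\|\tilde f-f\|_1\le C(Q+1)\delta^{9/8}\le CQ^{-1/8}.$$
Since $Q$ is arbitrary, $f\in\mathcal C_{k+2}$. $\square$

### D.3 The algorithm

Let $\eta_t$ be the posterior mean of $x$ in the scalar model with $\tau=\tau_{2t}$, that is,
$$\eta_t(y,R)=\frac{\sigma^2R+\tau\mu\tanh\big(\lambda y+\mu R/(\sigma^2+\tau)\big)}{\sigma^2+\tau}.$$
Its first two derivatives in $R$ are bounded. On the directed edges of the graph, and of $T$, set $e^0_{j\to a}=x_j-\gamma\mu\theta y_a$. For $t\ge1$, define
$$r^t_{a\to i}=\frac1{\sqrt\Delta}\sum_{j\sim a,\,j\ne i}e^{t-1}_{j\to a},\qquad R^t_{i\to a}=x_i+\frac1{\sqrt\Delta}\sum_{b\sim i,\,b\ne a}r^t_{b\to i},$$
$$e^t_{i\to a}=x_i-\eta_t(y_i,R^t_{i\to a})-\kappa_ty_i .$$
The node variables $r_a^t,R_i^t,e_i^t$ are defined in the same way, with no neighbour excluded. The deterministic number $\kappa_t$ is chosen so that $\mathbb E_T[e_o^t\mid y_o]=0$, which is possible by sign symmetry. Put
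$$\hat x^0=\gamma\mu\theta^2y,\qquad \hat x^t=\eta_t(y,R^t),\qquad \beta_t=\mathbb E\,\eta_t'(y,x+\sqrt{\tau_{2t}}\,g).$$

**Lemma 6 (State evolution and node recursion).** *For each $t\ge1$, the empirical law of $(y,z,R^t)$ tends to the law of $(y,z,x+\sqrt{\tau_{2t}}\,g)$. The empirical fourth moments of $r^t,R^t,\hat x^t$ are $O_P(1)$, and*
$$r^1\simeq Gx-\gamma\mu\theta\,y\odot G\mathbf 1,\qquad R^t\simeq Gr^t+\hat x^{t-1},\qquad r^{t+1}\simeq Gx-G\hat x^t+\beta_tr^t. \tag{7}$$

*Proof.* We first work on $T$. For $t\ge1$, given the community of the sender, a message from a child to its parent has the same law as the corresponding node variable at the root. Given $y_o$, both $r^t_o$ and $R^t_o-x_o$ are therefore normalised Poisson sums of i.i.d. centred terms. They are independent of $(z_o,x_o)$, and their variance is the second moment of an upward message $e^{t-1}$. For $t=1$, this variance is $\tau_2$.

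The $p$-th cumulant of such a sum is $\Delta^{1-p/2}$ times the $p$-th moment of a term. By induction, all moments are bounded, and $R_o^t-x_o\Rightarrow\mathcal N(0,\tau_{2t})$. Consequently $\kappa_t\to0$ and $\mathbb E(e_o^t)^2\to\mathrm{mmse}(\tau_{2t})=\tau_{2t+2}$, which continues the induction. Lemma 1 transfers the limit law and the moment bounds to the graph.

Next, $r_a^t=r^t_{a\to o}+\Delta^{-1/2}e^{t-1}_{o\to a}$ for $a\sim o$. Therefore
$$\frac{(Ar^t)_o}{\sqrt\Delta}=R^t_o-x_o+\frac1\Delta\sum_{a\sim o}e^{t-1}_{o\to a}=R_o^t-\hat x_o^{t-1}+o_{L^2}(1). \tag{8}$$
For $t=1$, the last step is the law of large numbers. For $t\ge2$, it uses $|e^{t-1}_{o\to a}-e_o^{t-1}|\le C|r^{t-1}_{a\to o}|/\sqrt\Delta$.

For $j\sim o$, Taylor's formula gives
$$e^t_j=e^t_{j\to o}-\frac{\eta_t'(y_j,R^t_{j\to o})\,r^t_{o\to j}}{\sqrt\Delta}+O\Big(\frac{(r^t_{o\to j})^2}\Delta\Big),\qquad r^t_{o\to j}=r^t_o-\frac{e^{t-1}_{j\to o}}{\sqrt\Delta}.$$
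The average $\Delta^{-1}\sum_j\eta'_t(y_j,R^t_{j\to o})$ tends to $\beta_t$ in $L^4$, for either value of $y_o$. Summing over $j$ and using the moment bounds,
$$\frac{(Ae^t)_o}{\sqrt\Delta}=r_o^{t+1}-\beta_tr_o^t+o_{L^2}(1). \tag{9}$$

The squared errors in (8) and (9) are local statistics. By Lemma 1, both relations hold on the graph in the sense of $\simeq$.

Since $r^t_o$ and $e^t_o$ are exactly centred given $y_o$, Lemma 1 also shows that $\langle r^t\rangle$, $\langle y\odot r^t\rangle$, $\langle e^t\rangle$ and $\langle y\odot e^t\rangle$ are $O_P(n^{-1/5})$. This is $o_P(\Delta^{-1/2})$, so $A/\sqrt\Delta$ may be replaced by $G$ in (8) and (9). Together with $e^t\simeq x-\hat x^t$, this proves the last two relations in (7).

Finally, $r^1=\Delta^{-1/2}(Ax-\gamma\mu\theta\,y\odot A\mathbf 1)$. The same expression with $\bar A$ in place of $A$ is uniformly $O_P(\sqrt{\Delta/n})$, which proves the first relation. $\square$

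### D.4 Completing the construction

By Lemma 6, each of $Gx$, $Gr^t$ and $G\hat x^t$ satisfies the fourth moment condition in (R2). Hence $Gx,r^1\in\mathcal C_1$. Also $\hat x^0\in\mathcal C_2$, since it is a function of $y$.

Suppose that $r^t\in\mathcal C_{2t-1}$ and $\hat x^{t-1}\in\mathcal C_{2t}$. Then (7) gives $R^t,\hat x^t\in\mathcal C_{2t}$. Lemma 5 gives $Gx,r^t\in\mathcal C_{2t+1}$ and $\hat x^t\in\mathcal C_{2t+2}$. By (7) again, $r^{t+1}\in\mathcal C_{2t+1}$. By induction, for $K=2t$,
$$V=\lambda y+\frac{\mu R^t}{\sigma^2+\tau_K}\in\mathcal C_K .$$

By Lemma 6, the empirical law of $z\odot V$ tends to a continuous law that gives mass $\mathcal E(\tau_K)$ to $(-\infty,0]$. Choose $\rho>0$ such that, with high probability, the fraction of nodes with $z_iV_i<2\rho$ is at most $\mathcal E(\tau_K)+\varepsilon/2$.

By Lemma 3, with probability at least $1-\varepsilon-o(1)$, a GCN of constant width and weight norm $O(\sqrt\Delta)$ represents a vector $\hat V$ with $\|\hat V-V\|_n^2\le\varepsilon\rho^2/2$. By Chebyshev's inequality, $h=\hat V/\rho$ has margin loss at most $\mathcal E(\tau_K)+\varepsilon$. Since ReLU is homogeneous, a constant rescaling of the last layer ensures $\|u\|_1\le1$. $\square$

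## E Proof of Theorem 1 — Exact Generalisation Error

Part (a) follows from Propositions 1 and 2. Proposition 1 also gives
$$\mathcal L_u(\hat h)\le\mathcal L^1_u(\hat h)\le\min_{h\in\mathcal H^{K,w,\omega}}\mathcal L_n^1(h)+o_P(1). \tag{10}$$
Under the assumptions of (b), the class eventually contains $\mathcal H^{K,B,B\sqrt\Delta}$ for every $B$. So (b) follows from (10), Proposition 3 and (a).

For (c), note from (4) that a network of constant width and bounded weights outputs $y$ exactly, by clipping at each layer. By (10) and Proposition 1,
$$\mathcal L_T(\hat h)\le\mathcal L_T^1(\hat h)\le\frac{1-\gamma}2+o_P(1). \tag{11}$$

On $T$, let $h'$ be the output when $\mathbf x_o$ is replaced by zero. The usual sensitivity estimate (cf. Topping et al., 2022) follows by induction over the layers and gives
$$|h_o-h'_o|\le\omega^K(S^K)_{oo}\|\mathbf x_o\|_\infty .$$
A closed walk of length $K$ on a tree with self-loops takes at most $\lfloor K/2\rfloor$ steps away from the root. Hence $(S^K)_{oo}=O(\Delta^{-\lceil K/2\rceil})$ with high probability. Under the assumption of (c), $|h_o-h_o'|<1/2$ for all networks in the class, with probability $1-o(1)$.

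For fixed parameters, $h'_o$ and $z_o$ are independent given $y_o$. Each value of $z_o$ has conditional probability between $(1-\gamma)/2$ and $(1+\gamma)/2$. Put $p(h)=\mathbb P_T(|h_o'|\ge1/2)$. Then, uniformly over the class,
$$1-\mathcal L_T^1(h)\le\frac{1+\gamma}2\,p(h)+o(1),\qquad \mathcal L_T(h)\ge\frac{1-\gamma}2\,p(h)-o(1).$$
The first inequality and (11) force $p(\hat h)\to1$. The second inequality and (11) then give $\mathcal L_T(\hat h)\to(1-\gamma)/2$. Proposition 1 completes the proof. $\square$

## F Proof of Corollary 1 — Depth, Alignment and Residual Connections

Revealing $z$ bounds $\mathrm{mmse}$ from below, and a linear estimator bounds it from above. This gives
$$\frac1{\sigma^2+\mu^2}\le\frac1{\mathrm{mmse}(\tau)}-\frac1\tau\le\frac1{\sigma^2}.$$
So $\tau_K$ decreases strictly along even $K$, and $2\sigma^2/K\le\tau_K\le2(\sigma^2+\mu^2)/K$ for all $\gamma$. Differentiating (2) gives
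$$\partial_s\mathcal E=-\sqrt{1-\gamma^2}\,\varphi(s)e^{-\lambda^2/(2s^2)},\qquad \partial_\gamma\mathcal E=-\frac12\Big[\Phi\Big(-s+\frac\lambda s\Big)-\Phi\Big(-s-\frac\lambda s\Big)\Big]. \tag{12}$$
Both derivatives are negative.

**(a)** Tweedie's formula gives $\mathrm{mmse}(\tau)=\tau-\tau^2J(\tau)$, where $J(\tau)$ is the Fisher information of $x+\sqrt\tau g$ given $y$. Since $J(\tau)\to J$ as $\tau\to0$, we get $1/\tau_{K+2}-1/\tau_K\to J$, and hence $\tau_K\sim2/(JK)$. The limit follows from (12) and $ds/d\tau|_{\tau=0}=-s_0/(2\sigma^2)$.

**(b)** A smaller alignment is obtained by flipping $y$ at random, so $\mathrm{mmse}(\tau)$ is non-increasing in $\gamma$. It is also increasing in $\tau$, and $\tau_2$ decreases in $\gamma$. Thus $\tau_K$ is non-increasing in $\gamma$. By (12), $\mathcal E(\tau_K)$ is strictly decreasing in $\gamma$, and it is continuous. Its limit as $\gamma\to0$ exceeds $\Phi(-s_0)$, and its limit as $\gamma\to1$ is zero. This gives the unique threshold.

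For its order, evaluate $s$ at $\tau_K$ and write
$$\mathcal E(\tau_K)-\Phi(-s_0)=\big[\Phi(-s)-\Phi(-s_0)\big]-\big[\Phi(-s)-\mathcal E(\tau_K)\big].$$
The value $s$ stays in a compact subset of $(0,\infty)$. The first bracket is $\Theta(1/K)$, by the bounds on $\tau_K$. The second is $\Theta(\gamma^2)$, by integrating (12) in $\gamma$ at fixed $s$. Both estimates are uniform, so $\gamma_K=\Theta(K^{-1/2})$.

**(c)** Take $W$ to be a multiple of the identity, and take the bias so large that every ReLU acts linearly. For a suitable multiple, a read-out along $\boldsymbol\mu$ gives
$$h=\frac{\mu}{\sigma^2}\,x+\frac{\lambda}{\gamma\mu\theta}\,Sx .$$
By (4), this is uniformly within $o_P(1)$ of the Bayes statistic $\mu x/\sigma^2+\lambda y$. That statistic has a continuous law and error $\mathcal E(0)$. $\square$
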